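\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathrm{Re}\,}
\newcommand{\Imag}{\mathrm{Im}\,}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\qed}{\hfill \rule{2.3mm}{2.3mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The number of unstable Floquet multipliers in a next generation neural field model with cosine coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the neural field equation for a ring of theta neurons with cosine coupling and Lorentzian heterogeneity of width $\gamma$. The coupling has rank three, so periodic solutions can be computed from a few self-consistency equations. We ask whether the number of their unstable directions is also small. For a fixed pulse shape and bounded parameters, we prove that every periodic solution has $O(\gamma^{-1}\log^2(1/\gamma))$ Floquet multipliers on or outside the unit circle as $\gamma\to0$, whatever its period. We then show that this is optimal up to the logarithm. For every finite pulse exponent, every nonzero coupling strength and every sufficiently small $\gamma$, the mean drive and the kernel amplitude can be tuned within a bounded set so that there is a slowly travelling bump with at least $\mathrm{const}/\gamma$ unstable multipliers.
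\end{abstract}

\maketitle

\section*{Introduction}

Rings of neurons with a cosine coupling kernel are standard models of head direction and working memory. Much of their appeal lies in the rank of the coupling operator $\mathcal K$, which is three. In a classical neural field $u_t=-u+\mathcal K S(u)$ all other Fourier modes decay, so a periodic solution has at most three Floquet multipliers on or outside the unit circle.

Next generation neural fields are derived from networks of theta or quadratic integrate-and-fire neurons by the Ott--Antonsen method~\cite{OA,Laing14,MPR}. Laing and Omel'chenko~\cite{LO}, building on~\cite{Om23,Om22}, showed that low rank is useful here too. They reduced the search for periodic solutions to a self-consistency equation for the synaptic input, which can be solved with a few dozen unknowns. They also proved that the essential spectrum of the monodromy operator lies inside the unit circle whenever the heterogeneity width $\gamma$ is positive. Any instability therefore comes from the discrete spectrum, whose size they did not estimate.

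The method has since been extended to gap junctions~\cite{OL24} and to distributed and conduction delays~\cite{OL26}. Numerical work has revealed increasingly complicated bifurcation diagrams for moving bumps with asymmetric kernels as $\gamma$ decreases~\cite{LO20}, and slow unstable waves with many spikes in leaky integrate-and-fire networks~\cite{ADW}. We know of no earlier quantitative bound, upper or lower, on how many unstable multipliers the theta neuron field can have.

Here we determine this number up to a logarithmic factor. For a fixed pulse shape and bounded parameters it is $O(\gamma^{-1}\log^2(1/\gamma))$. For suitably tuned bounded parameters and small $\gamma$ it is at least $\mathrm{const}/\gamma$. The examples are travelling bumps for the symmetric kernel of~\cite{LO}. Their input has a single temporal harmonic, so their existence reduces exactly to three scalar equations, yet the dimension of their unstable manifolds is unbounded. Thus the reduction of~\cite{LO} cannot be extended, uniformly in $\gamma$, from periodic solutions to the dynamics near them.

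Bounding dimension from above by volume contraction and from below by an unstable solution is a classical strategy for dissipative equations~\cite{Temam}. Our unstable eigenvalues resemble the pseudo-continuous spectrum of equations with a long delay~\cite{LWY}. The model has no delay, and that role is played by the time the bump takes to pass over a neuron.

Section~\ref{sec:model} recalls the model. In Sec.~\ref{sec:periodic} we prove the upper bound, construct the travelling bumps and count their multipliers. Section~\ref{sec:disc} discusses the results, and the Appendix supplies the estimates for the Riccati equation and for the oscillatory integrals.

\section{Theta neuron field model}
\label{sec:model}

The local order parameter $z(x,t)$ is continuous and $2\pi$-periodic in $x$, satisfies $|z|\le1$, and obeys
\begin{equation}
\frac{\partial z}{\partial t}=\frac{(iI-\gamma)(1+z)^2-i(1-z)^2}{2},
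\qquad I=\eta_0+\kappa\mathcal K H_n(z).
\label{eq:field}
\end{equation}
Here $\mathcal K$ is convolution with $(1+A\cos x)/(2\pi)$. The function $H_n$ is the harmonic extension to the unit disc of the pulse $a_n(1-\cos\theta)^n$, where $n\ge1$ is an integer and $a_n>0$ normalises its mean to one. Thus $H_n=2\Real\Pi$ for a polynomial $\Pi$ with real coefficients. Writing $\langle\cdot\rangle$ for the mean over the ring, we have
\[
\kappa\mathcal K\varphi=e^{T}\Lambda\langle e\varphi\rangle,\qquad
e(x)=(1,\cos x,\sin x)^T,\qquad \Lambda=\kappa\,\mathrm{diag}(1,A,A).
\]
The linearisation of~\eqref{eq:field} is
\begin{equation}
\frac{\partial v}{\partial t}=\mu v+\frac{i(1+z)^2}{2}\,e^Tj(t),\qquad
j=\Lambda\big\langle 2e\,\Real(\Pi'(z)v)\big\rangle,
\label{eq:lin}
\end{equation}
where $\mu=(iI-\gamma)(1+z)+i(1-z)$. The \emph{multipliers} of a periodic solution are the eigenvalues $\lambda$ of the complexified monodromy operator of~\eqref{eq:lin}, counted with algebraic multiplicity.

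We also use the variable $m$ in the upper half-plane defined by $z=(1+im)/(1-im)$, as in~\cite{MPR}. Then~\eqref{eq:field} becomes
\begin{equation}
\frac{\partial m}{\partial t}=m^2+i\gamma+\eta_0+\kappa\mathcal K H(m),\qquad H=2\Real f,\quad f(m)=\Pi(z).
\label{eq:m}
\end{equation}
On the closed half-plane, $f$, $f''$ and $(1+|m|^2)f'$ are bounded. On the real axis, $H$ equals $P(V)=a_n[2V^2/(1+V^2)]^n$. Put $h(p)=H(ip)$. By symmetry and the Poisson formula,
\begin{equation}
2f'(ip)=-ih'(p),\qquad 2\Real f'(-V)=-P'(V),\qquad
h'(p)=\frac2\pi\int_0^\infty\frac{VP'(V)}{V^2+p^2}\,dV>0 .
\label{eq:h}
\end{equation}

We need one result from~\cite[Proposition~2 and Remark~2]{LO}. If $\gamma>0$ and $I(t)$ is a prescribed real periodic function, the Riccati equation in~\eqref{eq:field} has exactly one periodic solution of that period in the open unit disc. It corresponds to a simple attracting fixed point of the Poincar\'e map.

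\section{Periodic states}
\label{sec:periodic}

Our results are the following two theorems.

\begin{theorem}
\label{thm:upper}
Let $n\ge1$ and $B>0$. There is a constant $C$ such that, if $|\eta_0|,|\kappa|,|A|\le B$ and $0<\gamma\le1/2$, then every time-periodic solution of~\eqref{eq:field} with $|z|\le1$ has at most $C\gamma^{-1}\log^2(1/\gamma)$ multipliers with $|\lambda|\ge1$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $n\ge1$ and $\kappa\ne0$. There are positive constants $B,C,L,\sigma,\gamma_0$ with the following property. For every $\gamma\in(0,\gamma_0)$ one can choose $\eta_0,A\in[-B,B]$, depending on $\gamma$, so that~\eqref{eq:field} has a travelling wave with $|z|<1$, speed $c=\gamma/L$ and drive $I=a+b\cos(x+ct)$, where $|a|<b$. As a solution of period $2\pi/c$, this wave has at least $1/(C\gamma)$ multipliers with $|\lambda|\ge e^{\pi\sigma}$.
\end{theorem}

\subsection{Upper bound}

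{\bf Proof of Theorem~\ref{thm:upper}:}
Constants here depend only on $n$ and $B$. At time $t$ we give perturbations the real Hilbert norm
\[
\|v\|_t=\big\|v/(1-|z(\cdot,t)|^2)\big\|_{L^2}.
\]
By Proposition~\ref{prop:apriori} in the Appendix, $\|v\|_{L^2}\le\|v\|_t\le C\gamma^{-1}\|v\|_{L^2}$. The solution operator of~\eqref{eq:lin} from $t$ to $t+1$ is $S_0+S_1$, where $S_0$ multiplies by $\exp\int_t^{t+1}\mu$ and
\[
S_1v=\int_t^{t+1}\exp\Big(\int_s^{t+1}\mu\Big)\frac{i(1+z(\cdot,s))^2}{2}\,e^Tj(s)\,ds .
\]
The same proposition gives $\|S_0\|\le e^{-\gamma/C}$ in the weighted norms.

Regard $z$ and $\bar z$ as independent unknowns. Then~\eqref{eq:field} is a polynomial differential equation on a Banach space of continuous functions. Since $|z|\le1$ for all real times, the solution extends holomorphically and boundedly to a strip $|\Imag t|<1/C$. The coefficients of the linearised system are bounded operators on $L^2$ in this strip. Hence $j(s)$ is holomorphic in a fixed complex neighbourhood of $[t,t+1]$, and $|j(s)|\le C\|v(t)\|_{L^2}$ there.

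Truncating the Chebyshev series of $j$ after $k$ terms therefore approximates $S_1$ by an operator of rank at most $3k$, with error at most $C\gamma^{-1}e^{-k/C}$. So the $k$th singular value of $S_0+S_1$ is at most $e^{-\gamma/C}+C\gamma^{-1}e^{-k/C}$. In unit time, the logarithm of any $d$-dimensional volume grows by at most
\[
-\frac{d\gamma}{C}+\sum_{k\ge1}\log\big(1+C\gamma^{-1}e^{-k/C}\big)
\le-\frac{d\gamma}{C}+C'\log^2(1/\gamma).
\]
Take a real $d$-dimensional invariant subspace of the monodromy operator on which all eigenvalues satisfy $|\lambda|\ge1$. The norms are periodic in $t$, so volumes in this subspace do not tend to zero. The last expression must then be nonnegative, which bounds $d$.~\qed

\subsection{Slowly travelling bumps}

From now on $n$ and $\kappa\ne0$ are fixed. Put $\xi=x+ct$ and $I(\xi)=a+b\cos\xi$. Let $M(\xi)$ be the unique $2\pi$-periodic solution in the upper half-plane of
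\begin{equation}
cM'=M^2+I(\xi)+i\gamma .
\label{eq:profile}
\end{equation}
Then $m=M(x+ct)$ solves~\eqref{eq:m} if and only if
\begin{equation}
a=\eta_0+\kappa\langle H(M)\rangle,\qquad
b=\kappa A\langle H(M)\cos\xi\rangle,\qquad
0=\langle H(M)\sin\xi\rangle .
\label{eq:sc}
\end{equation}
For $|a|<b$ let $\xi_*=\arccos(-a/b)$. In the \emph{active region} $|\xi|<\xi_*$ we put $p=\sqrt I$ and $M_0=ip$. In the complementary \emph{quiescent region} we put $V=\sqrt{-I}$ and $M_0=-V$.

\begin{proposition}
\label{prop:exist}
There are $b>0$, $B>0$ and a compact interval $\mathcal J\subset(-b,b)$ such that, for every $L>0$ and all sufficiently small $c>0$, equations~\eqref{eq:sc} with $\gamma=Lc$ hold for some $a\in\mathcal J$ and $\eta_0,A\in[-B,B]$ with $A\ne0$.
\end{proposition}

{\bf Proof:}
By Proposition~\ref{prop:drift}, $(2\pi/c)\langle H(M)\sin\xi\rangle$ converges, as a distribution in $a$, to
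\begin{equation}
\Delta(a)=\sin\xi_*\int_0^\infty\frac{P'(V)}{V}\,dV
-\int_0^{\sqrt{b-a}}\frac{P'(V)}{V}\sqrt{1-\frac{(a+V^2)^2}{b^2}}\,dV .
\label{eq:Delta}
\end{equation}
This function is continuous on $[-b,b)$, and $\Delta(-b)<0$. Its second term is $O(b^{n-1/2})$ as $b\to0$. So for small $b$ there is a compact interval $\mathcal J\subset(-b,b)$ on which $\xi_*=O(b^{n-1/2})$, and in whose interior $\Delta$ takes both signs. On $\mathcal J$ the active region contributes $O(\sqrt b\,\xi_*^2)=o(b^n)$ to the following mean, so
\[
\langle H(M_0)\cos\xi\rangle=a_n(2b)^n\big[\langle(1-\cos\xi)^n\cos\xi\rangle+o(1)\big]<0 .
\]
We fix such a $b$. For small $c$ the continuous function $a\mapsto\langle H(M)\sin\xi\rangle$ takes both signs on $\mathcal J$, and we choose $a$ to be one of its zeros. By Proposition~\ref{prop:profile}(iii), $\langle H(M)\cos\xi\rangle$ is then negative and bounded away from zero. The first two equations of~\eqref{eq:sc} now define bounded values of $\eta_0$ and $A\ne0$.~\qed

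\medskip
In what follows $\gamma=Lc$, and all estimates are uniform in $a\in\mathcal J$. Constants $C$ depend only on $n$ and $\kappa$, while constants $C_L$ may also depend on $L$. In the active region we write
\[
\Omega=2p,\qquad \Theta(\xi)=\int_0^\xi\Omega\,d\xi',\qquad \tau(\xi)=L\int_0^\xi\frac{d\xi'}{p}.
\]
We fix $r>0$ such that, for every $a\in\mathcal J$, the interval $[-4r,4r]$ is active and $\Omega\ge\frac23\Omega(0)$ on it.

\subsection{Characteristic equation}

Let $g$ be a nonzero solution of $cg'=2Mg$ on the real line. The imaginary part of~\eqref{eq:profile} gives
\begin{equation}
\frac{d}{d\xi}\log\frac{|g|}{\Imag M}=-\frac{L}{\Imag M}.
\label{eq:contract}
\end{equation}
Hence, for $\Real\nu>0$ and periodic $J$, the equation $cu'+(\nu-2M)u=J$ has the unique periodic solution
\begin{equation}
(T_\nu J)(\xi)=\frac1c\int_{-\infty}^\xi\frac{g(\xi)}{g(\xi')}\,e^{-\nu(\xi-\xi')/c}J(\xi')\,d\xi' .
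\label{eq:T}
\end{equation}
Define the holomorphic $3\times3$ matrices
\[
Y(\nu)=\big\langle f'(M)\,e\,(T_\nu e)^T\big\rangle,\qquad X(\nu)=Y(\nu)+\overline{Y(\bar\nu)} .
\]
In the moving frame, the complexified linearisation of~\eqref{eq:m} is
\[
u_t+cu_\xi=2Mu+J,\qquad u^*_t+cu^*_\xi=2\overline Mu^*+J,\qquad
J=\kappa\mathcal K\big(f'(M)u+\overline{f'(M)}u^*\big).
\]
If $j=\Lambda X(\nu)j$ with $j\neq0$, then $u=(T_\nu e)^Tj$ and $u^*=(\overline{T_{\bar\nu}e})^Tj$ form an eigenfunction with eigenvalue $\nu$. Thus every root of
\begin{equation}
\det\big(\Lambda^{-1}-X(\nu)\big)=0
\label{eq:char}
\end{equation}
gives a multiplier $e^{2\pi\nu/c}$, and distinct roots give linearly independent eigenfunctions.

We look for roots $\nu=i\omega+c\zeta$ with $\omega=\Omega(\varepsilon)$ and $\varepsilon>0$ small. Such a perturbation resonates with the neurons at $\xi=\pm\varepsilon$. Put
\begin{equation}
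e_\pm=e(\pm\varepsilon),\qquad
\rho=\frac{h'(\omega/2)}{4|\Omega'(\varepsilon)|},\qquad
E(\zeta)=-i\exp\Big(\frac{2i[\Theta(\varepsilon)-\omega\varepsilon]}{c}-2\tau(\varepsilon)-2\varepsilon\zeta\Big).
\label{eq:E}
\end{equation}
Note that $1/(C\varepsilon)\le\rho\le C/\varepsilon$. Define also, as a principal value,
\begin{equation}
R=\langle\chi\,ee^T\rangle,\qquad
\chi=\begin{cases}
2ph'(p)/(4p^2-\omega^2)&\text{in the active region},\\
-P'(V)/(2V+i\omega)&\text{in the quiescent region}.
\end{cases}
\label{eq:R}
\end{equation}

\begin{proposition}
\label{prop:X}
For each $L>0$ there is a constant $C_L$ with the following property. Let $0<\varepsilon_0\le r/4$, let $\delta>0$, and let $\mathcal Z$ be a compact subset of $\{\Real\zeta>0\}$. If $c$ is sufficiently small, then for all $\omega\in[\Omega(2\varepsilon_0),\Omega(\varepsilon_0)]$ outside a set of measure at most $\delta$, and all $\zeta\in\mathcal Z$, the matrix $X(i\omega+c\zeta)$ is within $\delta$ of
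\begin{equation}
\widetilde X=R-i\rho\big(e_+e_+^T+e_-e_-^T+2Ee_+e_-^T\big)+\sqrt\rho\,N(e_++Ee_-)^T
\label{eq:X}
\end{equation}
for some vector $N=N(\omega,\zeta,a,c)$ with $|N|\le C_L$.
\end{proposition}

The proof is in the Appendix. The term $Ee_+e_-^T$ is an echo: a neuron is excited at $\xi=-\varepsilon$ and returns the signal at $\xi=\varepsilon$. The vector $N$ collects later echoes, and it is important that its bound does not depend on $\varepsilon_0$.

\subsection{Lower bound}

{\bf Proof of Theorem~\ref{thm:lower}:}
We use the waves of Proposition~\ref{prop:exist}, and choose $\sigma$, $L$, $\varepsilon_0$, $\delta$ and $c$ in that order.

\emph{(i) The matrix $R$.} This matrix is symmetric, and by parity it does not couple $\sin\xi$ to $1$ or $\cos\xi$. We have $4p^2-\omega^2=4b(\cos\xi-\cos\varepsilon)$, and $(\cos\xi-\cos\varepsilon)^{-1}$ has principal value zero over the ring. Extend the even entries of $2ph'(p)ee^T$ by zero to the quiescent region. They are bounded, and near $\xi=0$ they are smooth functions of $\cos\xi$. Subtracting their values at $\varepsilon$ shows that $\|R\|\le C$ for all small $\varepsilon$.

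Only the quiescent region contributes to the imaginary part. Since $1$, $\cos\xi$ and $\sin\xi$ are linearly independent there,
\[
\Imag R=\frac1{2\pi}\int_{\rm quiescent}\frac{\omega P'(V)}{4V^2+\omega^2}\,ee^T\,d\xi\ \ge\ \frac1C\,\mathrm{Id}.
\]
Put $Z=\Lambda^{-1}-R$. By~\eqref{eq:sc}, $|\kappa A|^{-1}\le(\sup P)/b$. Hence $\|Z\|\le C$ and $\|Z^{-1}\|\le C$, and for real vectors $k$
\begin{equation}
\Imag(k^TZ^{-1}k)=(Z^{-1}k)^*(\Imag R)(Z^{-1}k)\ge|k|^2/C .
\label{eq:gain}
\end{equation}
Write $e_\pm=e_\ev\pm e_\od$, where $e_\ev=(1,\cos\varepsilon,0)^T$ and $e_\od=(0,0,\sin\varepsilon)^T$. Set
\[
s_\ev=\frac{i}{2\rho\,e_\ev^TZ^{-1}e_\ev},\qquad
s_\od=-2i\rho\,e_\od^TZ^{-1}e_\od,\qquad s=s_\ev+s_\od .
\]
By~\eqref{eq:gain} both terms have positive real part, and there is $\sigma>0$, independent of $L$, with
\begin{equation}
|s_\ev|+|s_\od|\le C\varepsilon,\qquad \Real s\ge6\sigma\varepsilon .
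\label{eq:s}
\end{equation}
We now fix $L>0$ so small that $\tau(\varepsilon)\le\sigma\varepsilon$ for $0\le\varepsilon\le r$.

\emph{(ii) The determinant.} Put $N_\ev=\sqrt\rho\,e_\ev^TZ^{-1}N$ and $N_\od=\sqrt\rho\,e_\od^TZ^{-1}N$. For $j\in\mathbb C^3$ let $j_0=(e_++Ee_-)^Tj$ and $j_-=e_-^Tj$. Then
\[
(\widetilde X-R)j=-i\rho\,[j_0+(1+E)j_-]\,e_\ev-i\rho\,[j_0-(1-E)j_-]\,e_\od+\sqrt\rho\,Nj_0 .
\]
Pair the equation $j=Z^{-1}(\widetilde X-R)j$ with $2s_\ev e_\ev$ and with $2e_\od$. As $e_\ev^TZ^{-1}e_\od=0$, we obtain
\begin{align*}
(1-s_\ev+2s_\ev N_\ev)\,j_0+[1+E-s_\ev(1-E)]\,j_-&=0,\\
(1-s_\od-2N_\od)\,j_0-[1+E-s_\od(1-E)]\,j_-&=0 .
\end{align*}
Correspondingly, Sylvester's determinant identity gives
\begin{align*}
-2s_\ev\frac{\det(\Lambda^{-1}-\widetilde X)}{\det Z}
&=(1-s_\ev+2s_\ev N_\ev)\,[1+E-s_\od(1-E)]\\
&\quad+(1-s_\od-2N_\od)\,[1+E-s_\ev(1-E)] .
\end{align*}
Both $|s_\ev N_\ev|$ and $|N_\od|$ are at most $C_L\varepsilon^{1/2}$. Therefore, whenever $|1+E|\le C\varepsilon$,
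\begin{equation}
\Big|-s_\ev\frac{\det(\Lambda^{-1}-\widetilde X)}{\det Z}-(1+E-s)\Big|\le C_L\varepsilon^{3/2}.
\label{eq:det}
\end{equation}

\emph{(iii) Roots near most frequencies.} By~\eqref{eq:E}, the function $1+E(\zeta)-s$ has a zero $\zeta_0$ with $|\Imag\zeta_0|\le\pi/(2\varepsilon)$. By~\eqref{eq:s}, for small $\varepsilon$,
\[
\sigma\le\Real\zeta_0=\frac{-\log|1-s|-2\tau(\varepsilon)}{2\varepsilon}\le C .
\]
We have $1+E-s=(1-s)(1-e^{-2\varepsilon(\zeta-\zeta_0)})$. So on the circle $|\zeta-\zeta_0|=\sigma/2$,
\[
|1+E|\le C\varepsilon,\qquad |1+E-s|\ge\sigma\varepsilon/2 .
\]
Fix $\varepsilon_0$ so small that, for $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$, these statements hold and the right-hand side of~\eqref{eq:det} is less than $\sigma\varepsilon/8$. All these circles lie in one compact set $\mathcal Z\subset\{\Real\zeta>0\}$ that does not depend on $c$.

The interval $[\Omega(2\varepsilon_0),\Omega(\varepsilon_0)]$ has length at least $\ell=\varepsilon_0^2/C$. Choose $\delta<\ell/2$ so small that changing $\widetilde X$ by at most $\delta$ changes the first term in~\eqref{eq:det} by less than $\sigma\varepsilon_0/8$. Take $c$ small enough for Proposition~\ref{prop:X} to apply. For each non-exceptional $\omega$, Rouch\'e's theorem applies to the holomorphic functions
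\[
-s_\ev\frac{\det(\Lambda^{-1}-X(i\omega+c\zeta))}{\det Z}\qquad\text{and}\qquad 1+E(\zeta)-s .
\]
It yields a root $\nu$ of~\eqref{eq:char} with $\Real\nu\ge\sigma c/2$ and $|\Imag\nu-\omega|\le c\max_{\mathcal Z}|\zeta|$.

\emph{(iv) Counting.} The non-exceptional frequencies have measure at least $\ell/2$, and each root accounts for an interval of length at most $2c\max_{\mathcal Z}|\zeta|$. Hence there are at least $\mathrm{const}/c=\mathrm{const}\cdot L/\gamma$ distinct roots. Their multipliers have modulus at least $e^{\pi\sigma}$.~\qed

\begin{remark}
The essential spectrum lies inside the unit circle~\cite{LO}, so the unstable manifold theorem applies to the period map. Each wave in Theorem~\ref{thm:lower} thus has an unstable manifold of dimension at least $1/(C\gamma)$, made up of solutions with $|z|<1$ for all $t\in\mathbb R$. Any exact reduction of~\eqref{eq:field} to ordinary differential equations that retains all such solutions needs at least that many variables at these parameter values.
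\end{remark}

\section{Discussion}
\label{sec:disc}

For a fixed pulse exponent and a sufficiently large bounded set of parameters, the largest number of unstable multipliers of a periodic solution of~\eqref{eq:field} is $\gamma^{-1+o(1)}$ as $\gamma\to0$. This number is governed by the time $1/\gamma$ for which active neurons remember their input, although the coupling always has rank three.

The instability has a simple interpretation. A signal is trapped between the two resonant points near the top of the bump, and the field returns it almost perfectly from the second point to the first. Because the pulse has finite width, quiescent neurons also respond, with the opposite sign to active ones. By~\eqref{eq:gain} this gives a gain on every round trip, which exceeds the damping when $\gamma/c$ is small.

We have not removed the factor $\log^2(1/\gamma)$, and our constants are not explicit. The examples have periods of order $1/\gamma$, and $\eta_0$ and $A$ are tuned with $\gamma$. We do not know whether the same growth occurs for the breathing bumps computed in~\cite{LO}, or at fixed $\eta_0$ and $A$.

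\section*{Appendix}

We begin with three results on the Riccati equation.

\begin{proposition}
\label{prop:apriori}
Let $z(t)$, $t\in\mathbb R$, satisfy $|z|\le1$ and the Riccati equation in~\eqref{eq:field}, with $0<\gamma\le1$ and a bounded continuous real drive $I(t)$. Put $D=1-|z|^2$. Then, with $C$ depending only on a bound for $|I|$,
\[
D(t)\ge\frac\gamma C,\qquad
\exp\int_t^{t+1}\Real\mu\le e^{-\gamma/C}\,\frac{D(t+1)}{D(t)} .
\]
In particular $\Imag m=D/|1+z|^2\ge\gamma/(4C)$.
\end{proposition}

{\bf Proof:}
Direct calculation gives $D'=(\Real\mu)D+\gamma|1+z|^2$. Since $z'=-2i+O(|1+z|)$, the solution cannot stay close to $-1$ for a unit time. As $z'$ is bounded, $\int_t^{t+1}|1+z|^2\ge1/C$. The first bound follows by variation of constants, because $\mu$ is bounded. The second follows by integrating $D'/D$ and using $D\le1$.~\qed

\begin{proposition}
\label{prop:drift}
Fix $b>0$. As $c,\gamma\to0^+$, the function $a\mapsto(2\pi/c)\langle H(M)\sin\xi\rangle$ converges to~\eqref{eq:Delta} in the sense of distributions on $(-b,b)$.
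\end{proposition}

{\bf Proof:}
Replace $a+i\gamma$ in~\eqref{eq:profile} by $\eta=a+i\beta$, ranging over a bounded subset of the upper half-plane. The periodic solution $M$ depends holomorphically on $\eta$ by the implicit function theorem. Put $Q=\eta+b\cos\xi$, $m_0=i\sqrt Q$ and $m_1=Q'/(4Q)$, and define
\[
d_c(\eta)=c^{-1}\langle f(M)\sin\xi\rangle,\qquad d(\eta)=\langle f'(m_0)m_1\sin\xi\rangle .
\]
We have $-\Real m_0\ge\beta/C$, $\Imag m_0\ge\beta/C$, $|m_1|\le C/\beta$ and $|m_1'|\le C/\beta^2$. The difference $u=M-m_0-cm_1$ obeys
\[
cu'=2(m_0+cm_1)u+u^2+c^2(m_1^2-m_1') .
\]
For suitable constants $C_1,C_2$ and $c\le\beta^2/C_1$, the disc $|u|\le C_2c^2/\beta^3$ is forward invariant and corresponds to values in the upper half-plane. It contains a periodic solution by Brouwer's theorem, and by uniqueness this solution corresponds to $M$.

Since $m_0$ is even in $\xi$, it follows that $|d_c-d|\le Cc/\beta^3$ when $c\le\beta^2/C_1$. Otherwise we use $|d_c|\le C/c$ and $|d|\le C/\beta$. In both cases $|d_c-d|\le C/\beta^2$.

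Given a test function $\varphi(a)$, choose a smooth compactly supported extension $\tilde\varphi(\eta)$ with $\bar\partial\tilde\varphi=O(\beta^2)$. Stokes' theorem and dominated convergence give
\[
\int\varphi(a)\,(d_c-d)(a+i\gamma)\,da
=2i\iint_{\beta>0}\bar\partial\tilde\varphi(\eta)\,(d_c-d)(\eta+i\gamma)\,da\,d\beta\to0 .
\]

It remains to find the boundary value of $2\Real d$, where $d=-(b/4)\langle f'(m_0)Q^{-1}\sin^2\xi\rangle$. Write $f'(m_0)=f'(0)+O(|Q|^{1/2})$. By~\eqref{eq:h}, $2\Real[f'(0)/Q]=h'(0)\Imag(1/Q)$, which tends to $-\pi h'(0)$ times the Dirac mass at $I=0$. The remainder converges by domination. Twice its real part tends to $0$ in the active region and to $P'(V)/V^2$ in the quiescent region. So, locally uniformly in $a$,
\[
4\pi\Real d(a+i\gamma)\to\frac\pi2h'(0)\sin\xi_*-\frac b4\int_{\rm quiescent}\frac{P'(V)}{V^2}\sin^2\xi\,d\xi .
\]
This equals $\Delta(a)$, by~\eqref{eq:h} and the substitution $b\sin\xi\,d\xi=2V\,dV$.~\qed

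\begin{proposition}
\label{prop:profile}
Fix $L>0$, and let $\gamma=Lc$ and $c\to0$.

(i) In the quiescent region, $M\to M_0$ locally uniformly.

(ii) There is a constant $w_0=w_0(a,c)$ with $|w_0|<1$, and a normalisation of $g$, such that locally uniformly in the active region
\[
M=ip\,\frac{1+w}{1-w}+O(c),\qquad g=\frac{p\,e^{i\Theta/c-\tau}}{(1-w)^2}+O(c),\qquad w=w_0e^{i\Theta/c-\tau}.
\]
To the right of any given active point, $|w|\le q<1$ for small $c$, with $q$ independent of $c$.

(iii) If $\Psi$ is a polynomial in $z=(1+im)/(1-im)$, regarded as a function of $m$, then $\langle\varphi\,[\Psi(M)-\Psi(M_0)]\rangle\to0$, uniformly for $\varphi$ in bounded subsets of $C^1$.
\end{proposition}

{\bf Proof:}
(i) On a compact quiescent interval, $u=(M+V)/(M-V)$ satisfies
\[
cu'=-2Vu+O(c)(1+|u|^2).
\]
While $|u|>5$ we have $|M-V|<V/2$, so $c\,\Imag M'\ge V\Imag M$ and $\Imag M<V/2$. Since $\Imag M\ge\gamma/C$, this can last only for a distance $O(c\log(1/c))$. Once $|u|\le5$, the displayed equation keeps it so, and brings it below any fixed positive level, permanently, within a distance $O(c)$.

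(ii) Write $M=-cy'/y$ and $g=y^{-2}$, so that $c^2y''+Qy=0$ with $Q=p^2+iLc$. On a compact active interval, the Liouville--Green functions $Q^{-1/4}\exp(\mp ic^{-1}\int_0^\xi Q^{1/2})$ are bounded and satisfy this equation up to $O(c^2)$. Put $w_0=(M(0)-ip(0))/(M(0)+ip(0))$. Variation of constants gives, for suitably normalised $y$,
\[
y=p^{-1/2}e^{(\tau-i\Theta/c)/2}(1-w)+O(c),\qquad
-cy'=ip^{1/2}e^{(\tau-i\Theta/c)/2}(1+w)+O(c).
\]
Now $0<\Imag(-cy'\bar y)=e^\tau(1-|w|^2)+O(c)$, so $|w|\le1+O(c)$ on every compact active interval. Since $|w|=|w_0|e^{-\tau}$ and $\tau$ is strictly increasing, applying this slightly to the left of the given point yields $|w|\le q<1$. The formulas for $M$ and $g$ follow.

(iii) The integrand is bounded, so small neighbourhoods of $\pm\xi_*$ contribute little. In the quiescent region use (i). In the active region expand in powers of $w$ using (ii). The constant term is $\Psi(M_0)$, and the integrals of the other terms tend to zero because $\Theta'>0$.~\qed

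\medskip
The next result lets us discard errors that are small only in $L^2$, and so avoids a detailed analysis at the turning points $\pm\xi_*$. For $F,G\in L^2(\mathbb R)$ and $\Real\nu>0$ put
\[
\mathcal B[F,G](\nu)=\frac1c\iint_{\xi'<\xi}F(\xi)G(\xi')e^{-\nu(\xi-\xi')/c}\,d\xi'\,d\xi .
\]

\begin{proposition}
\label{prop:weak}
For each compact $\mathcal Z\subset\{\Real\zeta>0\}$ there is $C_{\mathcal Z}$ such that, for all $c,\delta>0$,
\[
\mathrm{meas}\Big\{\omega:\ \sup_{\zeta\in\mathcal Z}\big|\mathcal B[F,G](i\omega+c\zeta)\big|>\delta\Big\}
\le\frac{C_{\mathcal Z}}{\delta}\|F\|_{L^2}\|G\|_{L^2}.
\]
\end{proposition}

{\bf Proof:}
By Parseval's formula,
\[
\mathcal B[F,G](\nu)=\int\frac{k(\omega')\,d\omega'}{\nu-i\omega'},\qquad
k(\omega')=\frac{\widehat F(\omega'/c)\,\widehat G(-\omega'/c)}{2\pi c},
\]
and $\|k\|_{L^1}\le\|F\|_{L^2}\|G\|_{L^2}$. The points $i\omega+c\zeta$ lie in a cone with vertex $i\omega$ whose aperture depends only on $\mathcal Z$. The claim is now the classical weak-type inequality: the nontangential maximal function of the Cauchy integral of $k$ exceeds $\delta$ on a set of measure at most $\mathrm{const}\,\|k\|_{L^1}/\delta$, with a constant depending only on the aperture~\cite[Chapters I and III]{Garnett}.~\qed

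\medskip
{\bf Proof of Proposition~\ref{prop:X}:}
We need $Y$ at $i\omega+c\zeta$ and at its conjugate. Below, $\nu$ denotes either point, and $o(1)$ refers to $c\to0$, uniformly in $\omega$ and $\zeta$. Choose a smooth cutoff $\varphi$ equal to $1$ on $[-r,r]$ and supported in $(-2r,2r)$. We split the input in $T_\nu e$ as $e=(1-\varphi)e+\varphi e$.

\emph{Step 1: input away from resonance.} Let $\mathcal D=c\,\partial_\xi+\nu$ and $Q=I+i\gamma$. For any smooth $\alpha$, Eq.~\eqref{eq:profile} gives
\[
(\mathcal D-2M)\Big[\alpha M^2+(\mathcal D\alpha)M+\tfrac12\mathcal D^2\alpha+Q\alpha\Big]
=\tfrac12\mathcal D^3\alpha+2Q\mathcal D\alpha+cQ'\alpha .
\]
The right-hand side is the familiar third-order operator for products of solutions of Hill's equation. It equals $\frac12\nu(\nu^2+4Q)\alpha$ plus $c$ times a differential operator with bounded smooth coefficients applied to $\alpha$.

Let $J$ be a component of $(1-\varphi)e$. On its support $\nu(\nu^2+4Q)$ is bounded away from zero. Three steps of iteration give a periodic $\alpha=2J/[\nu(\nu^2+4Q)]+O(c)$, with bounded derivatives, for which the right-hand side is $J+O(c^3)$. By~\eqref{eq:contract}, \eqref{eq:T} and Proposition~\ref{prop:apriori}, the operator $f'(M)T_\nu$ has supremum norm at most $C/(\gamma\Real\nu)=O(c^{-2})$. Hence
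\[
f'(M)T_\nu J=Jf'(M)\,\frac{2M^2+2\nu M+\nu^2+2Q}{\nu(\nu^2+4Q)}+O(c).
\]
The functions $f'(m)m^k$, $k=0,1,2$, are polynomials in $z$. By Proposition~\ref{prop:profile}(iii), and since $M_0^2=-I$, this part of the input contributes to $Y$ the term
\begin{equation}
\Big\langle(1-\varphi)\frac{f'(M_0)}{\pm i\omega-2M_0}\,ee^T\Big\rangle+o(1).
\label{eq:far}
\end{equation}

\emph{Step 2: reduction to finite sums.} Choose a smooth $\psi$ equal to $1$ on $[-2r,2r]$ and supported in $(-3r,3r)$, and regard $\varphi$ and $\psi$ as compactly supported functions on $\mathbb R$. Unfolding~\eqref{eq:T}, the input $\varphi e$ contributes $(2\pi)^{-1}\mathcal B[F^{\rm in}+F^{\rm out},G]$ to $Y$, where
\[
F^{\rm in}=\psi f'(M)g\,e,\qquad F^{\rm out}=\mathbf 1_{\xi>0}(1-\psi)f'(M)g\,e,\qquad G=\varphi\,e^T/g .
\]
By~\eqref{eq:contract} and Proposition~\ref{prop:profile}(ii),
\[
|F^{\rm out}(\xi)|\le C_L\exp\Big(-L\int_0^\xi\frac{d\xi'}{\Imag M}\Big).
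\]
By Proposition~\ref{prop:profile}(i) and periodicity of $M$, the $L^2$ norm of $F^{\rm out}$ on $(\xi_*+\delta_1,\infty)$ tends to zero for each $\delta_1>0$. So we may cut $F^{\rm out}$ off smoothly just before $\xi_*$, at an arbitrarily small cost in $L^2$.

Next insert Proposition~\ref{prop:profile}(ii), expand in powers of $w$, and truncate. For small $c$, and up to arbitrarily small $L^2$ errors, the three functions become finite sums
\[
\sum_{l\ge1}F^{\rm in}_le^{il\Theta/c},\qquad \sum_{l\ge1}F^{\rm out}_le^{il\Theta/c},\qquad \sum_{k=-1}^1G_ke^{ik\Theta/c}.
\]
The amplitudes have compact support in the active region, and their derivatives are bounded as $c\to0$. The leading ones are
\[
F_1^{\rm in}=\psi\,pf'(ip)e^{-\tau}e(\xi),\qquad G_{-1}=\varphi\,p^{-1}e^{\tau}e(\xi)^T .
\]
Cauchy's estimate on a circle $|w|=q'\in(q,1)$ gives $|F_l^{\rm out}|\le C_L(q/q')^l$, independently of the truncations. By Proposition~\ref{prop:weak}, we can fix the truncations so that these replacements change $X$ by less than $\delta/2$ for all $\zeta\in\mathcal Z$, except for $\omega$ in a set of measure at most $\delta$.

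\emph{Step 3: nonresonant pairs.} For $\nu$ near $\pm i\omega$, the pair $(l,k)$ has the phase
\[
[\,l\Theta(\xi)\mp\omega\xi\,]/c+[\,k\Theta(\xi')\pm\omega\xi'\,]/c .
\]
Suppose one bracket has no critical point on the support of its amplitude. Integrating by parts twice in that variable leaves $O(c)$ plus a single integral over $\xi=\xi'$ with phase $(l+k)\Theta/c$. This is $o(1)$ unless $(l,k)=(1,-1)$. In that case it is the integral of the product of the amplitudes divided by $i(\pm\omega-\Omega)$.

Near $-i\omega$ this covers all pairs, and it supplies the part of~\eqref{eq:far} that was removed by the factor $1-\varphi$. Near $+i\omega$ it covers $k=0,1$, and also $F_l^{\rm in}$ with $l\ge2$, by the choice of $r$. It remains to pair $G_{-1}$ with $F_1^{\rm in}$ and with the $F_l^{\rm out}$, for $\nu=i\omega+c\zeta$.

\emph{Step 4: the main echo.} Put $\Phi=\Theta-\omega\xi$. Its critical points are $\pm\varepsilon$, and $\Phi''(\pm\varepsilon)=\mp|\Omega'(\varepsilon)|$. Take a smooth partition of unity $\psi_-+\psi_0+\psi_+=1$, where $\psi_\pm$ equals $1$ near $\pm[\varepsilon_0,2\varepsilon_0]$ and is supported in $\pm(\varepsilon_0/2,3\varepsilon_0)$. Insert it in both variables of the pair $F_1^{\rm in},G_{-1}$. Terms containing $\psi_0$ are treated as in Step~3.

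If both variables carry the same $\psi_\pm$, put $\xi=\xi'+ct$. The $\xi'$-derivative of the phase $[\Phi(\xi'+ct)-\Phi(\xi')]/c$ has modulus at least $\mathrm{const}\cdot t$, and its higher derivatives are $O(t)$. So the $\xi'$-integral is $O((1+t)^{-2})$ uniformly in $c$, and we may let $c\to0$ under the $t$-integral. Using $\int_0^\infty e^{it(\Omega-\omega)}dt=1/[i(\omega-\Omega)+0]$, we find that the terms considered so far contribute to $Y$, up to $o(1)$,
\[
\Big\langle\frac{\varphi f'(ip)\,ee^T}{i(\omega-\Omega)+0}\Big\rangle
=\mathrm{p.v.}\Big\langle\frac{\varphi f'(ip)\,ee^T}{i(\omega-\Omega)}\Big\rangle-i\rho\,(e_+e_+^T+e_-e_-^T).
\]
By~\eqref{eq:h}, this principal value, the term~\eqref{eq:far} and the conjugate part of $X$ add up to $R+o(1)$.

The term with $\psi_-(\xi)\psi_+(\xi')$ vanishes because $\xi'<\xi$. The term with $\psi_+(\xi)\psi_-(\xi')$ is a product of two single integrals. Each has the stationary phase factor $e^{-i\pi/4}(2\pi c/|\Omega'(\varepsilon)|)^{1/2}$, so this term contributes
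\[
\frac{f'(i\omega/2)}{|\Omega'(\varepsilon)|}\,E\,e_+e_-^T+o(1)=-2i\rho E\,e_+e_-^T+o(1).
\]

\emph{Step 5: later echoes.} The support of $F^{\rm out}_l$ lies to the right of that of $G_{-1}$. The remaining contribution therefore factorises as
\[
\frac1{2\pi c}\Big(\sum_l\int F_l^{\rm out}\,e^{i(l\Theta-\omega\xi)/c-\zeta(\xi-\varepsilon)}d\xi\Big)
\Big(\int G_{-1}\,e^{-i\Phi/c+\zeta(\xi'-\varepsilon)}d\xi'\Big).
\]
By stationary phase, the second factor is
\[
\Big(\frac{2\pi c}{|\Omega'(\varepsilon)|}\Big)^{1/2}\frac{e^{\tau(\varepsilon)+i\pi/4-i\Phi(\varepsilon)/c}}{p(\varepsilon)}\,\big[(e_++Ee_-)^T+o(1)\big],
\]
and its scalar prefactor has modulus at most $C_L\sqrt{c\rho}$. In the first factor, $|e^{-\zeta(\xi-\varepsilon)}|\le1$ and $\Omega'\le-1/C$ on $[2r,\xi_*)$. Each phase thus has at most one critical point, which is nondegenerate. Stationary phase bounds the first factor by
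\[
\sqrt c\,\Big(C\sum_l l^{-1/2}\sup|F_l^{\rm out}|+o(1)\Big)\le C_L\sqrt c
\]
for small $c$. This constant does not depend on $\varepsilon_0$, $\mathcal Z$ or the truncations. The contribution is therefore $\sqrt\rho\,N(e_++Ee_-)^T+o(1)$ with $|N|\le C_L$, which completes~\eqref{eq:X}.~\qed

\end{document}
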